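\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\DeclareMathOperator{\diag}{diag}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\tl}{\tilde\lambda}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The complexity of the solution path of\\ condition number constrained (inverse) covariance estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A bound $\kappa$ on the condition number is a common way of stabilizing a $p\times p$ covariance or inverse covariance estimate.
Oh, Rajaratnam, and Won (2015) state that for smooth separable spectral losses the path of estimates over all $\kappa$ can be traced in $O(p)$ operations.
We determine when this is so, and give a replacement that holds for all convex losses of this type.
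Every strictly convex, twice differentiable loss falls in one of two classes, separated by an explicit inequality: in the worst case its path uses either exactly $p-1$ or $\Theta(p^2)$ distinct truncation patterns.
The Frobenius projection is in the second class, so the linear bound fails for it.
Its largest number of breakpoints is $p^2/2+O(p)$ over symmetric matrices and $(1/4+o(1))p^2$ over positive semidefinite ones.
Nevertheless, for every convex loss, smooth or not, the whole path can be stored in a table built in $O(p)$ operations, from which the problem for any $\kappa$ reduces to one scalar equation in $O(\log p)$ operations.
This also covers the D-trace loss.
For the projection, a hold-out error can be minimized exactly along the path in $O(p\log^2p)$ operations.
\end{abstract}

\section{Introduction}
We study estimators of a $p\times p$ covariance matrix, or of its inverse, that are required to be well conditioned. The sample covariance matrix $S$ does not meet this requirement in high dimensions. One remedy, studied by \citet{Won2013} for the Gaussian likelihood, is to minimize a loss over
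$$
\mathcal C_\kappa=\{\Omega : xI\preceq\Omega\preceq\kappa xI\text{ for some }x>0\},\qquad \kappa\ge1 .
$$
A good value of $\kappa$ is seldom known in advance, so one wants the solutions for all $\kappa$ together.

The problems treated here have the form
\begin{align}\label{eqn:problem}
\begin{array}{ll}
\text{minimize} & \Tr(W\,l(\Omega))-\Tr(\Omega F)\\
\text{subject to} & \Omega\in\mathcal C_\kappa,
\end{array}
\end{align}
where the convex function $l:(0,\infty)\to\mathbb R$ acts on the eigenvalues of $\Omega$, and $W\succeq0$ and $F$ are commuting symmetric matrices. Four cases serve as examples.
\begin{enumerate}
\item\label{c:gauss} Gaussian likelihood: $l(\lambda)=-\log\lambda$, $W=I$, $F=-S$.
\item\label{c:nuc} Likelihood with nuclear norm penalties \citep{Chi2014}: $l(\lambda)=-\log\lambda+\eta_1\lambda+\eta_2/\lambda$ with $\eta_1,\eta_2\ge0$, $W=I$, $F=-S$.
\item\label{c:quad} Frobenius projection of a symmetric matrix $F$: $l(\lambda)=\lambda^2/2$, $W=I$.
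\item\label{c:dtrace} D-trace loss \citep{Zhang2014}: $l(\lambda)=\lambda^2/2$, $W=S$, $F=I$.
\end{enumerate}

The closest earlier work is \citet{Oh2015}, who consider $W=I$. Their Theorem 1 shows that the solution truncates the eigenvalues of the unconstrained minimizer to an interval $[u,v]$ with $v=\kappa u$, and finds this interval in $O(p)$ operations for one $\kappa$. Their Theorem 2 states that, for twice differentiable $l$, the curve $(u(\kappa),v(\kappa))$ is governed by a sequence of differential equations and can be traced in $O(p)$ operations. Case \ref{c:dtrace} lies outside these theorems.

Other results for a fixed $\kappa$ are due to \citet{Tanaka2014} for unitarily invariant norms, to \citet{Li2020} and \citet{WangS2021} for the Frobenius norm, at linear cost, and to \citet{WangR2026} for a broad family of matrix divergences. As for the dependence on $\kappa$, \citet{Won2013} prove that in case \ref{c:gauss} the interval $[u,v]$ grows with $\kappa$. \citet{Tyler2020} obtain nested paths for the Gaussian likelihood under a family of penalties that includes the log condition number. \citet[Section 3.3]{WangS2021} observes that this monotonicity does not carry over to case \ref{c:quad}. The algorithm of \citet{Oh2015} relies on it, because it never returns an eigenvalue to the truncated set. To our knowledge the true number of pieces of the path has not been determined, although the analogous question has been studied for the lasso \citep{Mairal2012}.

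We settle this question and strengthen the algorithmic statement. An $O(p)$ description of the whole path exists for every problem \eqref{eqn:problem}, with no smoothness assumption, and it lowers the cost of each further $\kappa$ from $O(p)$ to $O(\log p)$ (Theorem \ref{thm:table}). In general this description cannot be a list of pieces. The number of pieces is linear for an explicit class of losses, which contains cases \ref{c:gauss} and \ref{c:nuc}, and is at least of order $p^2$ in the worst case for every other smooth strictly convex loss (Theorem \ref{thm:dichotomy}). In particular the linear bound in Theorem 2 of \citet{Oh2015} is false for case \ref{c:quad}, where we find the sharp leading constants (Theorem \ref{thm:sharp}).

Section \ref{sec:general} deals with general losses. Section \ref{sec:projection} deals with the projection and with the choice of $\kappa$, and Section \ref{sec:conclusion} concludes. The longer proofs are in Appendix 1. An operation is an arithmetic operation, a comparison, a square root, or an evaluation of the derivative of $l$. As in the works above, the spectral decomposition is taken as given.

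\section{Solution path for a general convex loss}\label{sec:general}

Write $W=V\diag(w_1,\dots,w_p)V^T$ and $F=V\diag(d_1,\dots,d_p)V^T$ with $V$ orthogonal. Let $g$ be the right derivative of $l$, and set
$$
\tl_i=\inf\{x>0: w_ig(x)\ge d_i\}\in[0,\infty],
$$
with the indices ordered so that $\tl_1\ge\dots\ge\tl_p$. For $x>0$ define
$$
A(x)=\sum_{i=1}^p(w_ig(x)-d_i)_+,\quad B(x)=\sum_{i=1}^p(d_i-w_ig(x))_+,\quad \Phi(x)=xA(x),\quad\Psi(x)=xB(x).
$$
The function $A$ is nondecreasing, $B$ is nonincreasing, and both are right continuous. The truncation levels are
\begin{align}\label{eqn:levels}
u(\kappa)=\inf\{x>0:A(x)\ge\kappa B(\kappa x)\},\qquad v(\kappa)=\kappa u(\kappa).
\end{align}
We call the problem \emph{smooth} if $l$ is differentiable and strictly convex, and $w_i>0$ whenever $d_i\le0$. All four cases are smooth. In a smooth problem $A$ and $\Phi$ are continuous, and strictly increasing where they are positive.

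\begin{theorem}\label{thm:solution}
\begin{enumerate}
\item[(a)] If $0<u(\kappa)<\infty$, then \eqref{eqn:problem} is solved by $\Omega(\kappa)=V\diag(\lambda_1,\dots,\lambda_p)V^T$, where
$$
\lambda_i=\max\big(u(\kappa),\min(\tl_i,v(\kappa))\big).
$$
If $u(\kappa)=\infty$ there is no solution. If $u(\kappa)=0$ the infimum is approached by matrices tending to $0$.
\item[(b)] The upper level $v(\kappa)$ is nondecreasing.
\item[(c)] For a smooth problem, $K=\{\kappa>1:0<v(\kappa)<\tl_1\}$ is an open interval on which $v$ is strictly increasing. The map $\kappa\mapsto(u(\kappa),v(\kappa))$ is a homeomorphism of $K$ onto
\begin{align}\label{eqn:curve}
\Gamma=\{(u,v):0<u<v,\ \Phi(u)=\Psi(v)>0\}.
\end{align}
\end{enumerate}
\end{theorem}
See Appendix 1 for the proof.

\begin{remark}
For $W=I$, part (a) is the truncation formula of \citet[Theorem 1]{Oh2015}, and the equation in \eqref{eqn:curve} is their stationarity equation multiplied by $u$. The gain from this form is that $\kappa$ disappears and the variables separate. The path is the graph of $u=\Phi^{-1}(\Psi(v))$, so no differential equation has to be solved, and $u$ rises and falls exactly as $\Psi$ does. Once $\tl_1\le v(\kappa)<\infty$ the constraint is inactive, so $K$ is the range of interest.
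\end{remark}

The next theorem needs no smoothness. Let $D_k=\sum_{i\le k}d_i$ and $Q_k=\sum_{i\le k}w_i$. If exactly $k$ of the $\tl_i$ exceed $x$, then
\begin{align}\label{eqn:prefix}
A(x)=(Q_p-Q_k)g(x)-(D_p-D_k),\qquad B(x)=D_k-Q_kg(x).
\end{align}

\begin{theorem}\label{thm:table}
Given the ordered $\tl_i$, a table can be built in $O(p)$ operations with the following property. For any $\kappa\ge1$, Algorithm \ref{alg:query} uses $O(\log p)$ operations to find an interval $(z_-,z_+)$ and indices $j,k$ such that $u(\kappa)$ is the infimum of the $x\in(z_-,z_+)$ with
\begin{align}\label{eqn:scalar}
(Q_p-Q_j)g(x)+\kappa Q_kg(\kappa x)\ge D_p-D_j+\kappa D_k,
\end{align}
or equals $z_+$ if there is no such $x$. In cases \ref{c:gauss}--\ref{c:dtrace} this last step takes $O(1)$ operations.
\end{theorem}

\begin{algorithm}[h!]
\caption{Reading the path at $\kappa$}\label{alg:query}
\begin{tabbing}
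1:\enspace Let \= $X$ list the distinct $\tl_i$ in $(0,\infty)$ in order, and let $Y=X/\kappa$\\
2:\enspace While both lists have unlabelled entries\\
3:\> Let $x$ and $y$ be the medians of the unlabelled entries of $X$ and $Y$\\
4:\> If $A(x)\ge\kappa B(\kappa y)$, label $\max(x,y)$ and all larger entries of its list \emph{high}\\
5:\> Otherwise label $\min(x,y)$ and all smaller entries of its list \emph{low}\\
6:\enspace Label the rest of the unfinished list by bisection\\
7:\enspace Let $z_-$ be the largest low entry (or $0$) and $z_+$ the smallest high entry (or $\infty$)\\
8:\enspace Return $z_-$, $z_+$, $j=\#\{i:\tl_i>z_-\}$ and $k=\#\{i:\tl_i>\kappa z_-\}$
\end{tabbing}
\end{algorithm}

\begin{proof}
The table holds the sums $D_k$ and $Q_k$ and, for each entry $x$ of $X$, the count $\#\{i:\tl_i>x\}$ and the values $A(x)$ and $B(x)$. By \eqref{eqn:prefix} it takes $O(p)$ operations to build. The unlabelled entries of each list form a range of indices, so $Y$ is never written out and each pass of the loop costs $O(1)$.

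Put $C(x)=\kappa B(\kappa x)$. By monotonicity and right continuity, a point $z>0$ satisfies $z\ge u(\kappa)$ if and only if $A(z)\ge C(z)$. If $A(x)\ge C(y)$, then $z=\max(x,y)$ has $A(z)\ge A(x)\ge C(y)\ge C(z)$. Otherwise $z=\min(x,y)$ has $A(z)\le A(x)<C(y)\le C(z)$. Hence high entries are at least $u(\kappa)$ and low entries are below it. Each pass halves one list, as in the familiar method for selecting from two sorted arrays, so there are $O(\log p)$ passes.

Suppose $X$ is finished first; the other case is symmetric. Between its last low entry and its first high entry, $A$ is given by a single formula \eqref{eqn:prefix}. An entry $y$ of $Y$ outside this gap is labelled by its position, and one inside it by comparing $A(y)$ with $C(y)$. So line 6 costs $O(\log p)$. Now $z_-\le u(\kappa)\le z_+$, and no entry of either list lies in $(z_-,z_+)$. On this interval $A(x)\ge C(x)$ is the inequality \eqref{eqn:scalar}. It is linear in $1/x$ in case \ref{c:gauss}, quadratic in $1/x$ in case \ref{c:nuc}, and linear in $x$ in cases \ref{c:quad} and \ref{c:dtrace}.
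\end{proof}

We now count the pieces of the path of a smooth problem. The \emph{pattern} at $\kappa\in K$ is the pair
$$
(a,k)=\big(\#\{i:\tl_i<u(\kappa)\},\ \#\{i:\tl_i>v(\kappa)\}\big).
$$
It specifies the rectangle $R_{a,p-k+1}$ of \citet{Oh2015}, and hence which of their differential equations applies. On $K$ we have $a,k\ge1$ and $a+k\le p$, so at most $p(p-1)/2$ patterns are possible. A \emph{breakpoint} is a $\kappa\in K$ at which the pattern is not locally constant. By continuity, $u$ or $v$ equals some $\tl_i$ at every breakpoint. Our lower bounds all use the following observation.

\begin{lemma}\label{lem:cross}
In a smooth problem, suppose that $\Phi(0+)=0$, that $0<s<\tl_1$, and that $\Psi<\Phi(s)$ on $[s,\tl_1)$. Then every $v\in[s,\tl_1)$ belongs to a point $(u,v)\in\Gamma$. For each $\tl_j\in(0,\infty)$, the sign of $u-\tl_j$ is that of $\Psi(v)-\Phi(\tl_j)$.
\end{lemma}
\begin{proof}
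Since $0<\Psi(v)<\Phi(s)$, some $u\in(0,s)$ has $\Phi(u)=\Psi(v)$. The last claim holds because $\Phi$ is strictly increasing where it is positive.
\end{proof}

Let $W=I$, and fix $b$ with $g(0+)<b\le g(\infty)$. Write $M(p)$ for the largest number of distinct patterns on a path, over all $p\times p$ matrices $F$ with eigenvalues at most $b$. The choice $b=g(\infty)$ loses nothing, because a larger eigenvalue makes \eqref{eqn:problem} unbounded for large $\kappa$. The choice $b=0$ corresponds to $F=-S$.

\begin{theorem}\label{thm:dichotomy}
Let $W=I$, let $p\ge2$, and let $l$ be strictly convex and twice differentiable. Consider the condition
\begin{align}\label{eqn:G}
l'(x)+x\,l''(x)\ge b\qquad\text{for all }x>0.
\end{align}
\begin{enumerate}
\item[(a)] If \eqref{eqn:G} holds, then for every $F$ with eigenvalues at most $b$ the lower level $u$ is nonincreasing on $K$, and there are at most $p-2$ breakpoints. Moreover $M(p)=p-1$.
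\item[(b)] If \eqref{eqn:G} fails, there is a constant $c_0>0$ such that $c_0p^2\le M(p)\le p(p-1)/2$ for all large $p$. The lower bound is attained by problems whose unconstrained minimizers are positive definite, with condition numbers bounded independently of $p$.
\end{enumerate}
\end{theorem}
The proof is in Appendix 1. Condition \eqref{eqn:G} says that $b$ is finite and that $l(x)-bx$ is convex in $\log x$. This is the geodesic convexity that underlies the results of \citet{Tyler2020}. Part (b) shows that it is also necessary for a linear bound.

\begin{example}
In case \ref{c:nuc}, $l'(x)+xl''(x)=\eta_1+\eta_2/x^2$ and $g(\infty)=\eta_1$. So \eqref{eqn:G} holds, and one-way tracing as in \citet{Oh2015} is valid. This includes case \ref{c:gauss}. The same is true of the ridge penalized likelihood $l(\lambda)=-\log\lambda+\eta\lambda^2$ with $b=0$.
\end{example}
\begin{example}
With $b=g(\infty)$, condition \eqref{eqn:G} fails whenever $g(\infty)=\infty$. This covers case \ref{c:quad}, every power $\lambda^r$ with $r>1$, and the entropy $\lambda\log\lambda$. It also fails for $l(\lambda)=-\sqrt\lambda$.
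\end{example}

\section{Solution path of the Frobenius projection}\label{sec:projection}

Case \ref{c:quad} deserves a closer look, since it is the proximal step in the splitting method that \citet{Oh2015} use for sparse estimation. There $F$ may be indefinite. With $d_1\ge\dots\ge d_p$ we have $\tl_i=(d_i)_+$ and
$$
\Phi(u)=u\sum_i(u-d_i)_+,\qquad \Psi(v)=v\sum_i(d_i-v)_+ .
$$
Thus $\Psi$ is a chain of concave parabolic arcs. Each arc can make $u$ rise and fall, and each such oscillation can cross many eigenvalues.

\begin{theorem}\label{thm:sharp}
In case \ref{c:quad}, the largest number of breakpoints of a path is
\begin{enumerate}
\item[(a)] $p^2/2+O(p)$ over all symmetric $p\times p$ matrices $F$;
\item[(b)] $p^2/4+O(p^{3/2}\sqrt{\log p})$ over all positive semidefinite $F$;
\item[(c)] $O(\rho\,p\log p)$ over all symmetric $F$ that have at most $\rho\ge1$ eigenvalues in each interval $[x,(1+1/p)x]$, $x>0$.
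\end{enumerate}
\end{theorem}
See Appendix 1 for the proof. By part (c), long paths require tightly clustered eigenvalues.

\begin{remark}
The $N$ breakpoints can be listed in $O(p+N)$ operations. Cut the range of $v$ at the $d_k$ and at the vertices of the arcs. This gives $O(p)$ intervals on which $\Psi$ is monotone. Sweep through them while moving a pointer, in either direction, along the sorted values $\Phi(d_j)$. Each crossing is a root of a quadratic equation.
\end{remark}

A path is usually computed in order to choose $\kappa$. This can be done exactly without visiting all the pieces. Let $S'$ be a symmetric matrix, such as the covariance matrix of a hold-out sample.

\begin{theorem}\label{thm:tuning}
In case \ref{c:quad}, given the diagonal of $V^TS'V$ and a compact interval contained in $K$, an exact minimizer of $\|\Omega(\kappa)-S'\|_F$ over that interval can be found in $O(p\log^2p)$ operations.
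\end{theorem}
The proof, also in Appendix 1, uses \eqref{eqn:curve} to turn the search into a lower envelope computation.

\paragraph{Illustration}
Take $F=\diag(17,6,0,0)$. The path starts at $u=v=23/4$. Once $v\ge6$ we have $\Psi(v)=v(17-v)$, while $\Phi(6)=72$. So $u>6$ exactly when $8<v<9$, that is, when $4/3<\kappa<3/2$. The successive patterns are $(2,2)$, $(2,1)$, $(3,1)$, $(2,1)$. Algorithm 1 of \citet{Oh2015} never increases the first coordinate, so it misses the third pattern. At $\kappa=7/5$ its pattern gives $u=17\kappa/(2+\kappa^2)=595/99$, whereas the correct level is $(6+17\kappa)/(3+\kappa^2)=745/124$.

\section{Conclusion}\label{sec:conclusion}
The path of a condition number constrained estimator always has a description of linear size that can be searched in logarithmic time. For smooth strictly convex losses with $W=I$, its worst-case number of patterns is linear under \eqref{eqn:G} and quadratic otherwise. For the Frobenius projection the number of breakpoints is determined to leading order, and exact tuning remains nearly linear.

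These counts leave out the spectral decomposition, which remains the dominant cost for a dense matrix. They also do not cover an entrywise sparsity penalty, under which the eigenvectors move with $\kappa$. The complexity of that path is a natural next question.

\appendix
\section*{Appendix 1}

\begin{proof}[Proof of Theorem \ref{thm:solution}]
(a) Let $\phi_i(\lambda)=w_il(\lambda)-d_i\lambda$, and let $xI\preceq\Omega\preceq\kappa xI$. The numbers $\omega_i=(V^T\Omega V)_{ii}$ lie in $[x,\kappa x]$, and Jensen's inequality gives $(V^Tl(\Omega)V)_{ii}\ge l(\omega_i)$. As $w_i\ge0$, the objective is at least
$$
\sum_i\phi_i(\omega_i)\ \ge\ J(x):=\sum_i\min_{x\le\lambda\le\kappa x}\phi_i(\lambda).
$$
The $i$th minimum is attained at $\max(x,\min(\tl_i,\kappa x))$, and the matrix with these eigenvalues and eigenvectors $V$ has objective value $J(x)$. So it remains to minimize $J$.

The $i$th term of $J$ is continuous. Its right derivative is $w_ig(x)-d_i\ge0$ if $\tl_i\le x$, is $\kappa(w_ig(\kappa x)-d_i)<0$ if $\tl_i>\kappa x$, and is $0$ otherwise. Hence $J$ has right derivative $A(x)-\kappa B(\kappa x)$. This is negative for $x<u(\kappa)$ and nonnegative for $x\ge u(\kappa)$, which gives all three statements.

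(b) We have $v(\kappa)=\inf\{y>0:A(y/\kappa)\ge\kappa B(y)\}$, and this set shrinks as $\kappa$ grows.

(c) By (b), $K$ is an interval. Note that $B(y)>0$ if and only if $y<\tl_1$. For $\kappa\in K$, continuity gives $A(u)=\kappa B(v)>0$, and multiplying by $u$ shows that $(u,v)\in\Gamma$. Conversely, let $(u,v)\in\Gamma$ and $\kappa=v/u$. Then $A(u)=\kappa B(\kappa u)>0$. Since $A$ is strictly increasing where positive, $A(x)-\kappa B(\kappa x)$ is negative for $x<u$ and positive for $x>u$. So $u=u(\kappa)$ and $\kappa\in K$.

This strict change of sign, together with joint continuity in $(x,\kappa)$, shows that $K$ is open and that $u$ is continuous on $K$. The inverse map $(u,v)\mapsto v/u$ is continuous too. Finally, on $\Gamma$ the value $v$ determines $u$ and hence $\kappa$, so $v$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
(a) The derivative of $x(d_i-g(x))$ is $d_i-g(x)-xg'(x)\le d_i-b\le0$. So $\Psi$ is nonincreasing, and by Theorem \ref{thm:solution}(c) so is $u$. Both coordinates of the pattern are then nonincreasing. Since $2\le a+k\le p$, there are at most $p-1$ patterns and $p-2$ breakpoints.

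For equality, choose $d_1>\dots>d_p$ in $(g(0+),b)$ whose mean $\bar d$ exceeds $d_2$. We have $A-B=p(g-\bar d)$. Hence any $s$ slightly above $g^{-1}(\bar d)$ satisfies $\Phi(\tl_2)<\Psi(s)<\Phi(s)$, and Lemma \ref{lem:cross} applies. As $v$ goes from $s$ to $\tl_1$, $\Psi(v)$ falls continuously to $0=\Phi(\tl_p)$. So $a$ takes each of the values $p-1,\dots,1$.

(b) Only the lower bound needs proof. We choose the large eigenvalues so that $\Psi$ oscillates about a constant, and then place a cluster of small eigenvalues where $u$ must sweep across it at every oscillation.

\emph{Constants.} Choose $s>0$ and $d$ with $g(s)+sg'(s)<d<b$. Since $g'\ge0$, the point $t=g^{-1}(d)$ exists and exceeds $s$. The function $x(d-g(x))$ is positive with positive derivative at $s$, and vanishes at $t$. Its maximum $c>0$ over $[s,t]$ is therefore attained only in the interior. Equivalently, the minimum of $g(x)+c/x$ over $[s,t]$ equals $d$ and is attained only in the interior. By continuity there is $\delta\in(0,1]$ such that, for $1\le\theta\le1+\delta$, every minimizer of $\theta g(x)+c/x$ over $[s,t]$ is interior. Fix an integer $\gamma>c/\{s(g(s)-g(s/2))\}$. None of these constants depends on $p$. For large $p$ put
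$$
n=\lfloor p/(2\gamma+4)\rfloor,\qquad m=\lfloor\delta n\rfloor,\qquad q=p-n-m-\gamma n\ge p/2 .
$$

\emph{Large eigenvalues.} For $n\le k\le n+m$ let
$$
E_k=\min_{s\le x\le t}\{kg(x)+nc/x\},
$$
and let $x_k$ be a minimizer. Every minimizer is interior, and so satisfies $kx^2g'(x)=nc$. Hence \emph{no point is a minimizer for two different values of $k$}. Set $d_1=\dots=d_n=d$, and $d_k=E_k-E_{k-1}$ for $n<k\le n+m$. Since $E_n=nd$, we have $D_k=E_k$ for $n\le k\le n+m$.

Evaluating the $k$th objective at $x_{k-1}$, and the $(k-1)$st at $x_k$, gives the strict inequalities $g(x_k)<d_k<g(x_{k-1})$. Therefore
$$
s<x_{n+m}<\tl_{n+m}<x_{n+m-1}<\dots<\tl_{n+1}<x_n<t=\tl_n=\tl_1 .
$$
All remaining $\tl_i$ will be placed below $s$. For $v\in[s,t)$ we then have $\Psi(v)=v(E_k-kg(v))$, where $k$ is the number of $\tl_i$ above $v$. By the definition of $E_k$, $\Psi\le nc$ on $[s,t)$, with equality at each $x_k$. At $v=\tl_k$, $n<k\le n+m$, the formula for $\Psi$ holds with both $k$ and $k-1$. Equality there would make $\tl_k$ a minimizer for both. So
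$$
c':=\max_{n<k\le n+m}\Psi(\tl_k)<nc .
$$

\emph{Small eigenvalues.} Let $\gamma n$ of the $\tl_i$ equal $s/2$. They contribute $\Phi_0(x)=\gamma nx(g(x)-g(s/2))_+$ to $\Phi$. We have $\Phi_0(s/2)=0$ and $\Phi_0(s)>nc$, so some $z\in(s/2,s)$ has $c'<\Phi_0(z)<nc$. Let the last $q$ of the $\tl_j$ be distinct points of $(z,z+\epsilon)\subset(z,s)$. As $\epsilon\to0$, the value of $\Phi$ at each of them tends to $\Phi_0(z)$. For small $\epsilon$ all these values therefore lie in $(c',nc)$.

\emph{Counting.} Lemma \ref{lem:cross} applies, because $\Phi(s)>nc$. Fix $k$ with $n<k\le n+m$. For $v\in[x_k,\tl_k)$ the second coordinate of the pattern is $k$. Over this interval $u$ moves continuously from above the $q$ clustered points to below them all, so the first coordinate takes at least $q+1$ values. Hence $M(p)\ge m(q+1)\ge c_0p^2$. All $\tl_i$ lie in $[s/2,t]$, so all $d_i$ are below $b$ and the unconstrained minimizer has condition number $2t/s$.
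\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $y_k=D_k/(2k)$, which is nonincreasing in $k$, and put $d_{p+1}=-\infty$. For positive $v\in[d_{k+1},d_k]$,
\begin{align}\label{eqn:arc}
\Psi(v)=v(D_k-kv)=ky_k^2-k(v-y_k)^2 .
\end{align}

\emph{Lower bounds.} Let $d_k=2(\sqrt k-\sqrt{k-1})$ for $k\le m$, and let $s=1/\sqrt m$. The other eigenvalues will lie below $s$. For $k\le m$ we have $D_k=2\sqrt k$ and $y_k=1/\sqrt k$, and
$$
s=y_m<d_m<y_{m-1}<d_{m-1}<\dots<y_1<d_1 .
$$
By \eqref{eqn:arc}, $\Psi\le1$ on $[s,d_1]$, $\Psi(y_k)=1$, and $c':=\max_{k\le m}\Psi(d_k)<1$. Fix $c''\in(c',1)$.

For (a), put $z=c''s$ and add the single eigenvalue $z-1/s$. For (b), put $z=s\sqrt{c''}$ and add $m$ zero eigenvalues. In both cases the contribution $\Phi_0$ of the added eigenvalues to $\Phi$ satisfies $\Phi_0(z)=c''$ and $\Phi_0(s)\ge1$. Let the remaining $q\ge1$ eigenvalues be distinct points of $(z,z+\epsilon)\subset(z,s)$. For small $\epsilon$, the values of $\Phi$ at these points lie in $(c',1)$, and $\Phi(s)>1$.

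By Lemma \ref{lem:cross}, $u$ crosses all $q$ points between any two neighbours in the chain displayed above. This gives at least $(2m-1)q$ breakpoints. In (a), $q=p-m-1$, and $m=\lfloor p/2\rfloor$ gives $p^2/2-O(p)$. In (b), $q=p-2m$, and $m=\lfloor p/4\rfloor$ gives $p^2/4-O(p)$.

\emph{Upper bounds: reduction to descents.} Parametrize the path by $v$ in the open interval $v(K)$, and write $u[v]=\Phi^{-1}(\Psi(v))$. The derivative of $\Psi$ jumps upward at each $d_k$. So the local maxima of $\Psi$ are the points $y_k$ with $k$ in
$$
P=\{k: d_{k+1}<y_k<d_k,\ y_k\in v(K)\}.
$$
Cut $v(K)$ at the local extrema into finitely many ascents and descents, each including its endpoints that lie in $v(K)$. On each of them $u[v]$ is strictly monotone. Call a descent \emph{inner} if it starts at some $y_k$, $k\in P$, and is followed later by another local maximum. We refer to it as descent $k$. At most two descents are not inner.

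Let $T$ be the number of pairs $(k,j)$ such that $u$ takes the value $d_j$ on the inner descent $k$. Every such pair has $j>k$, because $d_j\le u[y_k]<y_k<d_k$. Between two ascents on which $u$ takes a given value there is a descent on which it takes that value. At most $p$ breakpoints have $v\in\{d_1,\dots,d_p\}$. Hence the number of breakpoints satisfies
\begin{align}\label{eqn:NT}
N\le 2T+O(p).
\end{align}

\emph{Descents are short.} Suppose descent $k$ ends at $v'$, and let $y_{k'}$, $k'<k$, be the next local maximum. Put $r=\#\{i:d_i>v'\}\ge k'$. The right derivative $D_r-2rv'$ of $\Psi$ at $v'$ is nonnegative, so
$$
\Psi(v')=v'(D_r-rv')\ge rv'^2\ge k'y_k^2=(k'/k)\Psi(y_k).
$$
Let $\Delta_k=\log(u[y_k]/u[v'])$. Since $\Phi(x)/x$ is nondecreasing, $\Delta_k\le\log(\Psi(y_k)/\Psi(v'))\le\log(k/k')$. These bounds telescope, giving
\begin{align}\label{eqn:drop}
\sum_k\Delta_k\le\log p .
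\end{align}
If $k'=k-1$ we can do better. Then $v'=d_k<y_{k-1}$, which rearranges to $d_k<2ky_k/(2k-1)$. By \eqref{eqn:arc}, $\Psi(v')>\{1-(2k-1)^{-2}\}\Psi(y_k)$, so
\begin{align}\label{eqn:adjacent}
\Delta_k\le\frac1{4k(k-1)}\qquad\text{if }k-1\in P .
\end{align}

\emph{Part (c).} Since $\log(1+1/p)\ge1/(2p)$, descent $k$ meets at most $\rho(1+2p\Delta_k)$ eigenvalues. Sum over $k$ and apply \eqref{eqn:drop} and \eqref{eqn:NT}.

\emph{Eigenvalues indexed by $P$ are separated.} If $j\in P$ and $j<p$, then $d_{j+1}<y_j$, and so
$$
y_{j+1}=\frac{2jy_j+d_{j+1}}{2j+2}<\Big(1-\frac1{2p}\Big)y_j .
$$
For $j_1<j_2<j_3$ in $P$ it follows that
$$
d_{j_3}\le d_{j_2+1}<y_{j_2}\le y_{j_1+1}<\Big(1-\frac1{2p}\Big)d_{j_1}.
$$
Consequently, for each inner descent $k$,
\begin{align}\label{eqn:peaks}
\#\{j\in P:\ (k,j)\text{ is counted in }T\}\le2+4p\Delta_k .
\end{align}

\emph{Part (a).} By \eqref{eqn:adjacent} and \eqref{eqn:peaks}, at most $3p$ pairs have both $j\in P$ and $k-1\in P$. Send each other pair to $P\times P^c$, where $P^c=\{1,\dots,p\}\setminus P$, as follows. If $j\notin P$, send it to $(k,j)$. If $j\in P$ and $k-1\notin P$, send it to $(j,k-1)$. The first kind of image has increasing coordinates and the second has decreasing coordinates, so the map is injective. Thus $T\le|P|(p-|P|)+3p\le p^2/4+3p$, and \eqref{eqn:NT} finishes the proof of (a).

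\emph{Part (b).} Now all $d_i\ge0$. By \eqref{eqn:drop} and \eqref{eqn:peaks}, only $O(p\log p)$ pairs have $j\in P$. Put $h=\sqrt{(\log p)/p}$, and divide $(0,\infty)$ into cells $[e^{\sigma+ih},e^{\sigma+(i+1)h})$, $i\in\mathbb Z$. For $\sigma$ uniform on $[0,h)$, the range of $u$ on descent $k$ fails to lie in one cell with probability at most $\Delta_k/h$. By \eqref{eqn:drop} we can fix $\sigma$ so that at most $(\log p)/h=hp$ inner descents fail. They account for at most $hp^2$ pairs.

For a cell $C$, let $n_C$ be the number of inner descents whose range lies in $C$, and let $q_C$ be the number of $j\notin P$ with $d_j\in C$. Then
\begin{align}\label{eqn:cells}
T\le\sum_Cn_Cq_C+O(hp^2),\qquad\sum_Cq_C\le p-n,\qquad\text{where }n=\sum_Cn_C .
\end{align}
We may assume $n\ge1$. Let $C^*$ maximize $n_C$, put $\mu=n_{C^*}$, and let $n^-$ count the descents in lower cells.

Among the $n^-+\mu$ descents in $C^*$ or lower cells, one has index $k\ge n^-+\mu$. At its start, $u=u[y_k]$ satisfies $\Phi(u)=ky_k^2\ge ku^2$, that is,
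$$
\sum_i(1-d_i/u)_+\ge k .
$$
Each term is at most $1$, because $d_i\ge0$. A term is at most $h$ unless $d_i$ lies below $C^*$. So at least $n^-+\mu-hp$ indices $i$ have $d_i$ below $C^*$.

Each of the $n-n^-$ descents in $C^*$ or higher cells has an index $k\in P$ with $d_k>u[y_k]$, and this $d_k$ is not below $C^*$. The two sets of indices just found are disjoint from each other, and from the set counted by $q_{C^*}$. With $p'=(1+h)p$ we conclude that
$$
q_{C^*}\le p'-n-\mu .
$$
Every other cell has $n_C\le\nu:=\min(\mu,n-\mu)$. Therefore
\begin{align*}
\sum_Cn_Cq_C&\le(\mu-\nu)q_{C^*}+\nu\sum_Cq_C\le(\mu-\nu)(p'-n-\mu)+\nu(p'-n)\\
&=\mu(p'-n-\mu+\nu)\le\mu(p'-2\mu)\le p'^2/8 .
\end{align*}
Together with \eqref{eqn:cells} and \eqref{eqn:NT}, this gives $N\le p^2/4+O(hp^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tuning}]
We use the following standard result \citep{Sharir1995}. Take $n$ continuous functions, each defined on an interval, such that any two meet at most twice and their intersections can be found in constant time. Their lower envelope has $O(\mathrm{DS}_4(n))$ pieces and can be computed in $O(\mathrm{DS}_4(n)\log n)$ operations. Here $\mathrm{DS}_4(n)$ is the maximum length of a Davenport--Schinzel sequence of order four, which is $O(n\log n)$ \citep[a sharper bound is in][]{Agarwal1989}. Two functions that coincide on their whole common domain may be allowed, by breaking ties by index.

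On the path, $\sum_i\lambda_i(\lambda_i-d_i)=\Phi(u)-\Psi(v)=0$. With $t_i=(V^TS'V)_{ii}$ this gives
$$
\|\Omega(\kappa)-S'\|_F^2=\sum_i(d_i-2t_i)\lambda_i+\|S'\|_F^2 .
$$
Also $\lambda_i=\max(u,d_i)+\min(v,d_i)-d_i$. Up to a constant, the criterion is therefore $G(u)+H(v)$, where $G$ and $H$ are piecewise linear with kinks at the $d_i$. Prefix sums give their coefficients in $O(p)$ operations.

By Theorem \ref{thm:table} we can find the interval $[v_1,v_2]$ that corresponds to the given range of $\kappa$. Setting $c=\Psi(v)$, the task is to minimize over $c\in\Psi([v_1,v_2])$ the function
$$
G(\Phi^{-1}(c))+\underline H(c),\qquad\underline H(c)=\min\{H(v):v_1\le v\le v_2,\ \Psi(v)=c\}.
$$
Cut $[v_1,v_2]$ at all $d_k$ and $y_k$. By \eqref{eqn:arc}, on each of the resulting $O(p)$ closed intervals $H$ is a function of $c$ of the form $\alpha+\beta\sqrt{\gamma-c}$. The function $\underline H$ is the lower envelope of these arcs.

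Two arcs either coincide on their common domain or meet at most twice. To see this, put $\xi_i=\sqrt{\gamma_i-c}$ for $i=1,2$. Equality of the arcs is a linear equation in $(\xi_1,\xi_2)$. This point lies on the hyperbola $\xi_1^2-\xi_2^2=\gamma_1-\gamma_2$ if $\gamma_1\ne\gamma_2$, and on the line $\xi_1=\xi_2$ otherwise. The quoted result thus yields $\underline H$, with $O(p\log p)$ pieces, in $O(p\log^2p)$ operations.

Subdivide the pieces further at the values $\Phi(d_j)$. On each new piece $\Phi^{-1}(c)$ is the larger root of a fixed quadratic, so the criterion has the form
$$
\alpha+\beta\sqrt{\gamma-c}+\beta'\sqrt{\gamma'+c}.
$$
Unless this is constant, an interior stationary point solves the linear equation $\beta'^2(\gamma-c)=\beta^2(\gamma'+c)$. It suffices to compare these points, the endpoints of the pieces, and the endpoints of the original arcs. Each candidate is a point $(u,v)$ of the path and can be evaluated in $O(\log p)$ operations. The best one gives $\kappa=v/u$.
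\end{proof}

\end{document}
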